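\documentclass[a4paper,10pt]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\lcm}{\mathrm{lcm}}

\title{Combinatorial metrics: partial MacWilliams identities and exceptional coverings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Pinheiro, Machado and Firer proved that a combinatorial metric admits a MacWilliams-type identity exactly when its covering is a partition into blocks of equal size. We show that, for every other covering, the weight distribution of a linear code over $\Fq$ determines no nontrivial linear combination of the coefficients of the dual enumerator, provided that $q-1$ does not divide $\lcm(1,\ldots,\Delta-1)^3$. Here $\Delta$ is the largest number of other coordinates sharing a basic set with a given one. For each $\Delta$ this excludes finitely many fields, whatever the length. For combinations with monotone coefficients no condition on $q$ is needed. In general some condition is necessary: we count the identities of the covering by all $t$-subsets, $t\geq2$, over every field, and nontrivial ones occur, for suitable lengths, exactly in the four Gleason--Pierce cases.
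\end{abstract}

\section{Introduction}

Combinatorial metrics were introduced by Gabidulin \cite{gab} for channels whose errors come in prescribed patterns. One fixes a covering of the coordinates, and the weight of a vector is the least number of patterns needed to cover its support. The block \cite{feng}, burst \cite{burst} and crisscross \cite{roth} metrics arise in this way; see \cite{firer} for a survey. For the Hamming metric, much of what is known about weight distributions comes from the linear equations of MacWilliams \cite{mac} between a code and its dual. We ask how many such equations a combinatorial metric has.

Pinheiro, Machado and Firer \cite[Theorem~1]{pmf} proved that the weight distribution of a code determines the \emph{whole} weight distribution of its dual if, and only if, the covering is a partition into blocks of one size $k$, called a $k$-partition. Later work changes the data on one side of the identity. Xu, Kan and Han \cite{xkh} study whether the weight partition is reflexive in the sense of \cite{gl}, and use Krawtchouk polynomials to show that it often is not for the covering by all $t$-subsets. For the node metric of a complete graph, \cite[Appendix~E]{zab} considers finer data on a code from which the dual distribution can be recovered. These results leave open whether some of the MacWilliams equations survive when the full system does not.

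Two equations always hold, because the dual has one zero word and a known cardinality. We call their combinations trivial. Let $\Delta$ be the largest number of other coordinates that share a basic set with a given one. For a covering that is not a $k$-partition, we prove that the weight distribution of a code over $\Fq$ determines
\begin{itemize}
\item no nontrivial linear combination of the dual coefficients at all, if $q-1$ does not divide $\lcm(1,\ldots,\Delta-1)^3$ (Theorem~\ref{thm:main});
\item no nontrivial sum of dual coefficients, and in particular no single coefficient of positive weight, if $q>\Delta$ (Theorem~\ref{thm:main});
\item no nontrivial combination with monotone coefficients, for any $q$, even if the dual is measured by another combinatorial metric (Theorem~\ref{thm:mono}).
\end{itemize}
The last statement already implies the necessity part of the theorem in \cite{pmf}. The first is the main result, and it is false without a hypothesis on $q$. Indeed, for $t\geq 2$ the covering by all $t$-subsets has nontrivial identities in some lengths precisely when $(q,t)$ is $(2,2)$, $(4,2)$, $(3,3)$ or $(2,4)$, and Theorem~\ref{thm:unif} gives their number in every length. We do not classify all the coverings with a nontrivial identity over the excluded fields, among which is always $\mathbb{F}_2$.

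Section~\ref{prel} fixes the notation. Section~\ref{part} defines partial identities and treats the monotone ones. Section~\ref{non} proves the main result and applies it to the burst and crisscross metrics. Section~\ref{exc} is devoted to the exceptions.

\section{Preliminaries}\label{prel}

Let $\cF$ be a \emph{covering} of $[n]=\{1,\ldots,n\}$, that is, a family of subsets, the \emph{basic sets}, with union $[n]$. For $S\subset[n]$, let $w_\cF(S)$ be the least number of basic sets whose union contains $S$. The \emph{$\cF$-weight} of $x\in\Fq^n$ is $\wt_\cF(x)=w_\cF(\supp(x))$. Removing a basic set contained in another one does not change the weight, so we always assume there is no such set.

A \emph{face} is a nonempty subset of a basic set. Thus $w_\cF(S)$ is the least number of faces that partition $S$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. Adding an element to $S$ raises $w_\cF(S)$ by $0$ or $1$, so $w_\cF$ takes every integer value from $0$ to $D_\cF=w_\cF([n])$. Distinct coordinates $i,j$ are \emph{neighbours} if $\{i,j\}$ is a face. We denote by $N(i)$ the set of neighbours of $i$ and put
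\[
\Delta=\max_i|N(i)|,\qquad L=\lcm(1,\ldots,\Delta-1),
\]
with $L=1$ if $\Delta\leq1$. The index $\cF$ is dropped when only one covering is involved.

\begin{example}
A \emph{$k$-partition} $\cP$ is a partition of $[n]$ into blocks of size $k$. Here $w_\cP(S)$ is the number of blocks that meet $S$. If $\cP$ has $m$ blocks and $1\le t\leq m$, the unions of $t$ blocks form a covering $\cP^{(t)}$, with weight $\lceil w_\cP(S)/t\rceil$. For $k=1$ it consists of all the $t$-subsets of $[n]$.
\end{example}

\begin{example}
The basic sets of the \emph{$b$-burst metric} are the intervals of length $b$ in $[n]$. Those of the \emph{crisscross metric} are the rows and the columns of a rectangular array.
\end{example}

All codes are linear, and $\cC^\perp$ is the dual of $\cC\subset\Fq^n$ for the standard inner product. The \emph{$\cF$-weight distribution} of $\cC$ is the list of the numbers $A_r^\cF(\cC)=|\{c\in\cC:\wt_\cF(c)=r\}|$.

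We use the Fourier transform of functions that depend only on the support. Let $E$ be a finite set with an alphabet size $q_e$ for each $e\in E$. For a real function $\varphi$ on the subsets of $E$, put
\[
\widehat\varphi(S)=\sum_{T\subset E}\kappa(S,T)\varphi(T),\qquad
\kappa(S,T)=(-1)^{|S\cap T|}\prod_{e\in T\setminus S}(q_e-1).
\]
When $E\subset[n]$ we always take $q_e=q$. The transform is the tensor product of the matrices $\left(\begin{smallmatrix}1&q_e-1\\1&-1\end{smallmatrix}\right)$, so applying it twice multiplies by $\prod_e q_e$. For $E=[n]$, the Poisson summation formula reads
\begin{equation}\label{poisson}
|\cC|\sum_{u\in\cC^\perp}\varphi(\supp(u))=\sum_{c\in\cC}\widehat\varphi(\supp(c)).
\end{equation}

For distinct $i,j\in E$ we define a function on the subsets of $E\setminus\{i,j\}$ by
\[
\partial_{ij}\varphi(S)=\varphi(S+i)-\varphi(S+i+j).
\]

\begin{lemma}\label{lem:diff}
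$\partial_{ij}\widehat\varphi=q_j\,\widehat{\partial_{ji}\varphi}$, where the last transform is taken over $E\setminus\{i,j\}$.
\end{lemma}

\begin{proof}
With $T$ running over the subsets of $E\setminus\{i,j\}$, we have
\begin{align*}
\widehat\varphi(S+i)&=\sum_T\kappa(S,T)\bigl[\varphi(T)-\varphi(T+i)+(q_j-1)\,\partial_{ji}\varphi(T)\bigr],\\
\widehat\varphi(S+i+j)&=\sum_T\kappa(S,T)\bigl[\varphi(T)-\varphi(T+i)-\partial_{ji}\varphi(T)\bigr].
\end{align*}
Subtracting gives the result. \qed
\end{proof}

\begin{lemma}\label{lem:block}
Let $\cP$ be a partition of $[n]$ and let $\pi(S)$ be the set of blocks meeting $S$. If $\varphi=\varphi_0\circ\pi$, then $\widehat\varphi=\widehat{\varphi_0}\circ\pi$, where $\widehat{\varphi_0}$ is taken over $E=\cP$ with $q_A=q^{|A|}$. In particular, if $\cP$ is a $k$-partition, the transform of a function of $w_\cP$ is a function of $w_\cP$.
\end{lemma}

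\begin{proof}
The kernel $\kappa$ factors over the blocks. For a block $A$, the sum of $\kappa(S\cap A,T)$ over the nonempty $T\subset A$ is $q^{|A|}-1$ if $S\cap A=\emptyset$, and $-1$ otherwise. This proves the first claim. When all $q_A$ are equal, the transform commutes with the permutations of $\cP$, which gives the second. \qed
\end{proof}

\section{Partial MacWilliams' Identities}\label{part}

In this section a code and its dual may be measured by different coverings $\cF$ and $\cG$ of $[n]$.

\begin{definition}
A function $f:\{0,\ldots,D_\cG\}\to\mathbb{R}$ is \emph{$(\cF,\cG)$-determined} if the number $\sum_r f(r)A^\cG_r(\cC^\perp)$ depends only on the $\cF$-weight distribution of the code $\cC\subset\Fq^n$. It is \emph{trivial} if $f(1)=\cdots=f(D_\cG)$. When $\cG=\cF$ we just say that $f$ is \emph{determined}.
\end{definition}

The definition allows any kind of dependence, but the dependence is necessarily linear. This follows from the usual test with one-dimensional codes; compare \cite[Theorem~2.1]{xkh}.

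\begin{proposition}\label{prop:crit}
Let $\varphi=f\circ w_\cG$. Then $f$ is $(\cF,\cG)$-determined if, and only if, $\widehat\varphi=g\circ w_\cF$ for some function $g$. In this case every code satisfies
\begin{equation}\label{partial}
|\cC|\sum_r f(r)A_r^\cG(\cC^\perp)=\sum_s g(s)A_s^\cF(\cC).
\end{equation}
\end{proposition}

\begin{proof}
If $\widehat\varphi=g\circ w_\cF$, then (\ref{poisson}) becomes (\ref{partial}), and $|\cC|=\sum_sA^\cF_s(\cC)$. Conversely, for $S\neq\emptyset$ consider the code spanned by a vector with support $S$. Its $\cF$-weight distribution depends only on $w_\cF(S)$, and the right side of (\ref{poisson}) is $\widehat\varphi(\emptyset)+(q-1)\widehat\varphi(S)$. So $\widehat\varphi(S)$ depends only on $w_\cF(S)$. \qed
\end{proof}

We call (\ref{partial}) a \emph{partial MacWilliams identity}. The function $f$ is trivial exactly when $\varphi$ is a combination of the constant $1$ and the indicator of $\emptyset$. The transform exchanges these two functions up to scalars. Hence trivial functions are always determined, and $f$ is trivial if, and only if, $g$ is.

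For $\cG=\cF$, let $\iota_q(\cF)$ be the dimension of the space of determined functions modulo the trivial ones. Then $0\leq\iota_q(\cF)\leq D-1$, and the theorem of \cite{pmf} says that $\iota_q(\cF)=D-1$ exactly for $k$-partitions. By Proposition~\ref{prop:crit}, the determined functions are the solutions of a linear system with integer coefficients, so they have a rational basis.

The next proposition reduces the problem to pairs of neighbours.

\begin{proposition}\label{prop:red}
Let $f$ be nontrivial and $(\cF,\cG)$-determined, and let $\varphi=f\circ w_\cG$. Suppose that $\partial_{ij}\varphi=0$ for every ordered pair $(i,j)$ of neighbours in $\cF$. Then $\cF$ is a $k$-partition and $\varphi$ is a function of $w_\cF$.
\end{proposition}

\begin{proof}
Write $\psi=\widehat\varphi=g\circ w_\cF$, with $g$ nontrivial. By Lemma~\ref{lem:diff}, $\partial_{ij}\psi=0$ for all neighbours $i,j$. That is, $\psi(S)$ does not change when we add to $S$ a neighbour of one of its elements.

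Let $Z$ be a connected component of the neighbour graph of $\cF$ and let $e=w_\cF(Z)$. For $R\subset[n]\setminus Z$ and $\emptyset\neq S\subset Z$ we have
\[
\psi(R\cup S)=\psi(R\cup Z)\quad\text{and}\quad w_\cF(R\cup S)=w_\cF(R)+w_\cF(S).
\]
Hence $g(a+1)=\cdots=g(a+e)$ for $0\leq a\leq D_\cF-e$. If $e\geq2$ these intervals overlap and $g$ is trivial. So every component is a basic set, and $\cF$ is a partition.

By Lemma~\ref{lem:block}, $\psi=\psi_0\circ\pi$ and $\varphi=\varphi_0\circ\pi$, where $\psi_0(Y)=g(|Y|)$ for $Y\subset\cF$ and $q^n\varphi_0=\widehat{\psi_0}$. Let $A,B$ be distinct blocks. The function $u=\partial_{AB}\psi_0=\partial_{BA}\psi_0$ is nonzero, because $g$ is nontrivial. Choose $R\subset[n]\setminus(A\cup B)$ with $\widehat u(\pi(R))\neq0$, and take $i\in A$, $j\in B$. Lemma~\ref{lem:diff}, applied over the set of blocks, gives
\[
q^n\,\partial_{ij}\varphi(R)=q^{|B|}\,\widehat u(\pi(R)),\qquad
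q^n\,\partial_{ji}\varphi(R)=q^{|A|}\,\widehat u(\pi(R)).
\]
Put $s=w_\cG(R+i+j)$. Each of $\partial_{ij}\varphi(R)$ and $\partial_{ji}\varphi(R)$ is either $0$ or $f(s-1)-f(s)$. Both are nonzero, so they are equal, and $|A|=|B|$. Finally $\varphi=q^{-n}\widehat\psi$ is a function of $w_\cF$ by Lemma~\ref{lem:block}. \qed
\end{proof}

For monotone $f$ the hypothesis of Proposition~\ref{prop:red} follows from positivity. This step is the Fourier form of the comparison, made in \cite{pmf}, between the codes spanned by $e_i$ and by $e_i+e_j$.

\begin{theorem}\label{thm:mono}
Let $q$ be any prime power and let $f$ be nontrivial and monotone on $\{1,\ldots,D_\cG\}$. Then $f$ is $(\cF,\cG)$-determined if, and only if, $\cF$ is a $k$-partition and $f\circ w_\cG$ is a function of $w_\cF$.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:block} and Proposition~\ref{prop:crit}. Conversely, let $\varphi=f\circ w_\cG$ and let $i,j$ be neighbours in $\cF$. Since $\{j\}$ and $\{i,j\}$ have the same $\cF$-weight,
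\[
0=\partial_{ji}\widehat\varphi(\emptyset)=q\sum_{T\subset[n]\setminus\{i,j\}}(q-1)^{|T|}\,\partial_{ij}\varphi(T).
\]
No two terms have opposite signs. So $\partial_{ij}\varphi=0$, and Proposition~\ref{prop:red} applies. \qed
\end{proof}

For instance, if $\cF$ is not a $k$-partition, the weight distribution of a code determines neither the average weight of the dual nor, for any $1\leq r<D$, the number of dual words of weight at most $r$. We also obtain all the pairs of coverings related by a full identity.

\begin{corollary}
Let $\cG\neq\{[n]\}$. The $\cF$-weight distribution of a code determines the $\cG$-weight distribution of its dual if, and only if, $\cF$ is a $k$-partition and $\cG=\cF^{(t)}$ for some $t$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:mono} with $f(r)=r$ shows that $\cF$ is a $k$-partition and that $w_\cG$ is a function of $w_\cF$. The basic sets of $\cG$ are the maximal sets of $\cG$-weight $1$, so they are the unions of $t$ blocks for some $t$. The converse follows from Lemma~\ref{lem:block} and Proposition~\ref{prop:crit}. \qed
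\end{proof}

\section{Nonexistence of Partial Identities}\label{non}

From now on $\cG=\cF$. When $f$ is not monotone, the terms in the proof of Theorem~\ref{thm:mono} may cancel. We replace positivity by divisibility at the primes dividing $q-1$. For this we first describe the smallest sets on which $\partial_{ij}\varphi$ can be nonzero.

For neighbours $i,j$ and $r\geq1$, put
\[
X_r^{ij}=\{S\subset[n]\setminus\{i,j\}\ :\ w(S+i)=r,\ w(S+i+j)=r+1\}.
\]
If $\varphi=f\circ w$, then $\partial_{ij}\varphi$ equals $f(r)-f(r+1)$ on $X_r^{ij}$ and vanishes outside these families. A member of a family is called \emph{smallest} if it has minimum cardinality in that family.

\begin{lemma}\label{lem:X}
Let $i,j$ be neighbours and $S\in X_r^{ij}$.
\begin{enumerate}
\item[(a)] We have $w(S)=r$ and $S\cap N(i)\neq\emptyset$.
\item[(b)] If $S+i$ is partitioned into $r$ faces and $B$ is one of them, with $i\notin B$, then $S\setminus B\in X_{r-1}^{ij}$.
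\item[(c)] The size of the smallest members of the nonempty families $X_r^{ij}$ increases strictly with $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\{i,j\}$ is a face, $r+1\leq w(S)+1\leq w(S+i)+1=r+1$. In a partition of $S+i$ into $r$ faces, the part containing $i$ has another element, for otherwise $w(S)\leq r-1$.

(b) We have $w((S\setminus B)+i)\leq r-1$ and $w((S\setminus B)+i+j)\geq r$. These two weights differ by at most $1$, so both inequalities are equalities.

(c) This follows from (b), since such a face $B$ exists whenever $r\geq2$. \qed
\end{proof}

\begin{lemma}\label{lem:U}
Let $i,j$ be neighbours, let $X_r^{ij}\neq\emptyset$ and let $\cM$ be the family of its smallest members. Suppose that every member of $\cM$ is also a smallest member of $X_r^{ji}$. Then there is a set $U\subset[n]\setminus\{i,j\}$ such that:
\begin{enumerate}
\item[(a)] the number $\mu$ of elements $x\notin U$ with $U+x\in\cM$ satisfies $1\leq\mu\leq\Delta-1$;
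\item[(b)] $U$ belongs to no $X_s^{ji}$;
\item[(c)] $U$ is not a smallest member of any $X_s^{ij}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $S\in\cM$ with $|S\cap N(i)|$ minimum. By Lemma~\ref{lem:X}(a) there is $a\in S\cap N(i)$. Let $U=S-a$. If $U+x\in\cM$, the choice of $S$ forces $x\in N(i)$. As $x\neq j$ and $x=a$ is possible, (a) holds.

Since $w(U)\in\{r-1,r\}$, by Lemma~\ref{lem:X}(a) only $s=r-1$ and $s=r$ have to be considered in (b) and (c). The value $s=r$ is impossible because $|U|<|S|$. If $U\in X_{r-1}^{ji}$, the face $\{a,i\}$ gives $w(S+i+j)\leq w(U+j)+1=r$, which is false. This proves (b).

Suppose that $U$ is a smallest member of $X_{r-1}^{ij}$. Partition $U$ into $r-1$ faces. Together with $\{a,i\}$ they partition $S+i$ into $r$ faces. By Lemma~\ref{lem:X}(b), deleting any of these $r-1$ faces from $S$ leaves a member of $X_{r-1}^{ij}$, which has at least $|U|=|S|-1$ elements. So they are all singletons, and $|S|=r$. Since $S\in X_r^{ji}$, it contains a neighbour $a'$ of $j$. If $a'=a$, then $w(S+i+j)\leq w(U+i)+1=r$. If $a'\neq a$, then $S+i+j$ is covered by $\{a,i\}$, $\{a',j\}$ and $r-2$ singletons. Both cases contradict $w(S+i+j)=r+1$. \qed
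\end{proof}

In the next two propositions $f$ is determined, $\varphi=f\circ w$, the coordinates $i,j$ are neighbours, and $h=\partial_{ij}\varphi$. By Lemma~\ref{lem:diff}, $\widehat h=q^{-1}\partial_{ji}\widehat\varphi$, and $\widehat\varphi$ is a function of $w$. Therefore
\begin{equation}\label{const}
\begin{array}{l}
h\text{ is constant on each }X_s^{ij}\text{ and zero outside these families,}\\[2pt]
\widehat h\text{ is constant on each }X_s^{ji}\text{ and zero outside these families.}
\end{array}
\end{equation}

\begin{proposition}\label{prop:val}
Suppose that $q\geq3$, that $f$ takes rational values and that $h\neq0$. Then:
\begin{enumerate}
\item[(a)] for some $r$, the family $X_r^{ij}$ is nonempty and all its smallest members are smallest members of $X_r^{ji}$;
\item[(b)] $q-1$ divides $L^3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\ell$ be a prime dividing $q-1$ and let $v$ be the $\ell$-adic valuation, scaled so that $v(q-1)=3$. Then $v(q)=0$, and as usual $v(0)=\infty$. For $S\subset[n]\setminus\{i,j\}$ put
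\[
\lambda(S)=v(h(S))+2|S|,\qquad \lambda'(S)=v(\widehat h(S))+2|S|.
\]
The terms of the sum $\widehat h(S)=\sum_T\kappa(S,T)h(T)$ satisfy
\begin{equation}\label{term}
v\bigl(\kappa(S,T)h(T)\bigr)+2|S|=\lambda(T)+|T\setminus S|+2|S\setminus T|.
\end{equation}
Since $h$ is $q^{2-n}$ times the transform of $\widehat h$, the same holds with the roles of $h$ and $\widehat h$ exchanged. Hence $\lambda$ and $\lambda'$ have the same minimum $\nu<\infty$. For $T\neq S$ the right side of (\ref{term}) exceeds $\nu$, so
\begin{equation}\label{lead}
\lambda(S)=\nu\iff\lambda'(S)=\nu.
\end{equation}
Moreover,
\begin{equation}\label{gap}
\lambda(T)\geq\nu+2\quad\text{unless $T$ is a smallest member of some }X_s^{ij}.
\end{equation}
Indeed, if $T$ is not such a member, then by (\ref{const}) either $h(T)=0$ or $h$ takes the same value at a set with fewer elements. The analogue of (\ref{gap}) holds for $\lambda'$ and the families $X_s^{ji}$.

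Take a set at which $\lambda=\nu$. By (\ref{gap}) it is a smallest member of some $X_r^{ij}$. Let $\cM$ be the family of all smallest members of $X_r^{ij}$. By (\ref{const}), $\lambda=\nu$ on $\cM$, and by (\ref{lead}), $\lambda'=\nu$ on $\cM$. So each $S\in\cM$ is a smallest member of some $X_s^{ji}$, and $s=w(S)=r$ by Lemma~\ref{lem:X}(a). This proves (a).

Let $U$ and $\mu$ be given by Lemma~\ref{lem:U}. By Lemma~\ref{lem:U}(b),
\[
0=\widehat h(U)=\sum_T\kappa(U,T)h(T).
\]
We evaluate (\ref{term}) for $S=U$. The $\mu$ terms with $T=U+x\in\cM$ are equal to each other, and each gives the value $\nu+1$. Every other term gives at least $\nu+2$:
\begin{itemize}
\item for $T=U$, by Lemma~\ref{lem:U}(c) and (\ref{gap});
\item for $T=U+x\notin\cM$ with $x\notin U$, by (\ref{gap}), since by Lemma~\ref{lem:X}(c) a smallest member of some $X^{ij}_s$ having this size must lie in $\cM$;
\item for any other $T$, because $|T\setminus U|+2|U\setminus T|\geq2$.
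\end{itemize}
As the sum vanishes, $v(\mu)\geq1$. Now $\mu$ divides $L$, so $v(L^3)\geq3=v(q-1)$. This holds for every prime $\ell$ dividing $q-1$, which proves (b). \qed
\end{proof}

\begin{proposition}\label{prop:bool}
If $f$ takes values in $\{0,1\}$ and $h\neq0$, then $q\leq\Delta$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:X}(a), $i$ has a neighbour other than $j$. So $\Delta\geq2$ and we may assume $q\geq3$. The values of $h$ lie in $\{0,\pm1\}$. Let $p$ be the least size of a set on which $h$ is nonzero. By (\ref{const}) and Lemma~\ref{lem:X}(c), the sets of size $p$ on which $h$ is nonzero form the family $\cM$ of smallest members of one $X_r^{ij}$.

Modulo $q-1$, only the subsets of $S$ contribute to $\widehat h(S)$. Thus $\widehat h(S)\equiv0$ if $|S|<p$, and $\widehat h(S)\equiv\pm1$ if $S\in\cM$. By (\ref{const}) and Lemma~\ref{lem:X}(a), every member of $\cM$ is then a smallest member of $X_r^{ji}$. Take $U$ and $\mu$ from Lemma~\ref{lem:U}, so that $|U|=p-1$. The only sets $T$ with $h(T)\neq0$ and $|T\setminus U|\leq1$ are the sets $U+x\in\cM$. Hence
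\[
0=\widehat h(U)\equiv\pm\mu(q-1)\pmod{(q-1)^2}.
\]
So $q-1$ divides $\mu$, and $q-1\leq\Delta-1$. \qed
\end{proof}

Putting these propositions together, we obtain the main result.

\begin{theorem}\label{thm:main}
Let $\cF$ be a covering of $[n]$ that is not a $k$-partition for any $k$.
\begin{enumerate}
\item[(a)] If $q-1$ does not divide $\lcm(1,\ldots,\Delta-1)^3$, then $\iota_q(\cF)=0$: every partial MacWilliams identity is trivial.
\item[(b)] If $q>\Delta$, then for no proper nonempty subset $J$ of $\{1,\ldots,D\}$ is $\sum_{r\in J}A_r(\cC^\perp)$ determined by the weight distribution of $\cC$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose otherwise. Then there is a nontrivial determined $f$, which can be taken rational in (a) and is the indicator of $J$ in (b). The hypothesis of (a) implies $q\geq3$. By Proposition~\ref{prop:val}(b) or Proposition~\ref{prop:bool}, $\partial_{ij}(f\circ w)=0$ for all neighbours $i,j$. By Proposition~\ref{prop:red}, $\cF$ is a $k$-partition, a contradiction. \qed
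\end{proof}

The hypothesis of (a) holds if $q-1$ has a prime factor $\ell\geq\Delta$, and also if $q>L^3+1$. It does not involve $n$. For the usual metrics one can do better.

\begin{corollary}
Suppose that there is a set $I$ of $D$ coordinates, no two of them neighbours, and a coordinate with two neighbours in $I$. Then $\iota_q(\cF)=0$ for every $q\geq3$. This applies to the crisscross metric on arrays with at least two rows and two columns. For the $b$-burst metric with $2\leq b<n$, we have $\iota_q(\cF)=0$ for every $q$.
\end{corollary}

\begin{proof}
Let $i$ have distinct neighbours $j,a\in I$. For $1\leq r<D$ choose $S_r\subset I-j$ of size $r$ with $a\in S_r$. Then $w(S_r+i)=r$ and $w(S_r+j)=w(S_r+i+j)=r+1$. So $S_r\in X_r^{ij}\setminus X_r^{ji}$, and $S_r$ is a smallest member of $X_r^{ij}$ by Lemma~\ref{lem:X}(a). Let $f$ be rational and determined, and let $\varphi=f\circ w$. If $q\geq3$, Proposition~\ref{prop:val}(a) forces $\partial_{ij}\varphi=0$. Evaluating at $S_r$ gives $f(r)=f(r+1)$, so $f$ is trivial.

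For the crisscross metric, take for $I$ the main diagonal and for $i$ the position $(1,2)$. For the burst metric, take $I=\{1,b+1,2b+1,\ldots\}\cap[n]$, $i=2$, $j=1$ and $a=b+1$. Here the only basic set containing $j$ also contains $i$, so all the $X_r^{ji}$ are empty. By (\ref{const}), $\widehat h=0$. Thus $\partial_{ij}\varphi=0$ for $q=2$ as well. \qed
\end{proof}

\section{Exceptional Coverings}\label{exc}

We now show that Theorem~\ref{thm:main}(a) needs a hypothesis on $q$. Let $\cP$ be a $k$-partition with $m$ blocks, let $2\leq t\leq m$, and put $Q=q^k$. We compute $\iota_q(\cP^{(t)})$ by invariant theory. The finiteness argument is modelled on the proof of the Gleason--Pierce theorem on divisible self-dual codes \cite{sloane}. Relative invariants of closely related groups occur in Bachoc's work on harmonic weight enumerators \cite{bachoc}.

Let $\zeta$ be a primitive complex $t$-th root of unity and set
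\[
\sigma=\begin{pmatrix}1&0\\0&\zeta\end{pmatrix},\qquad
M=\frac1{\sqrt Q}\begin{pmatrix}1&Q-1\\1&-1\end{pmatrix},\qquad
\tau=M\sigma M,\qquad \Gamma=\langle\sigma,\tau\rangle.
\]
Since $M^2$ is the identity, $M$ normalizes $\Gamma$. We call $P\in\mathbb{C}[x,y]$ \emph{skew} if $P\circ\gamma=\det(\gamma)^{-1}P$ for all $\gamma\in\Gamma$.

\begin{proposition}\label{prop:skew}
$\iota_q(\cP^{(t)})$ is the dimension of the space of skew forms of degree $m-2$.
\end{proposition}

\begin{proof}
To a function $\varphi=\alpha\circ w_\cP$ we attach the form
\begin{equation}\label{form}
P(x,y)=\sum_{s=0}^{m-2}\binom{m-2}{s}(Q-1)^s\bigl(\alpha(s+1)-\alpha(s+2)\bigr)x^{m-2-s}y^s.
\end{equation}
Every real form of degree $m-2$ arises, and $P=0$ exactly when $\varphi$ is constant on the nonempty sets. Also, $\varphi$ is a function of $\lceil w_\cP/t\rceil$ exactly when all exponents of $y$ in $P$ are congruent to $-1$ modulo $t$, that is, when $P\circ\sigma=\zeta^{-1}P$.

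Write $\varphi=\varphi_0\circ\pi$ as in Lemma~\ref{lem:block}, fix two blocks $A,B$ and put $u=\partial_{AB}\varphi_0=\partial_{BA}\varphi_0$. Then
\[
P=\sum_{Y\subset\cP\setminus\{A,B\}}u(Y)(Q-1)^{|Y|}x^{m-2-|Y|}y^{|Y|}.
\]
By Lemmas~\ref{lem:diff} and~\ref{lem:block}, passing from $\varphi$ to $\widehat\varphi$ replaces $u$ by $Q\widehat u$. Summing block by block, we find that the form attached to $\widehat\varphi$ is $Q\,P(x+(Q-1)y,x-y)$, a nonzero multiple of $P\circ M$. So $\widehat\varphi$ is a function of $\lceil w_\cP/t\rceil$ exactly when $P\circ\tau=\zeta^{-1}P$. Both conditions are real linear equations on the coefficients of $P$, so the real and complex dimensions agree. The result follows from Proposition~\ref{prop:crit}. \qed
\end{proof}

\begin{proposition}\label{prop:four}
If there is a nonzero skew form, then $(Q,t)$ is one of $(2,2)$, $(4,2)$, $(3,3)$, $(2,4)$.
\end{proposition}

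\begin{proof}
Let $P$ be such a form. Both $P$ and $P\circ M$ are divisible by $y$. So $P$ vanishes at the points $(1:0)$ and $(1:1)$ of the projective line, and hence also at $(1:\zeta)$. The group $\Gamma$ permutes the finitely many zeros of $P$. Some power of $\sigma\tau^{-1}$ therefore fixes three points and is a scalar matrix. Since $\det(\sigma\tau^{-1})=1$, the matrix $\sigma\tau^{-1}$ has finite order, and its trace
\[
\zeta+\zeta^{-1}+\frac{(1-\zeta)(1-\zeta^{-1})}{Q}
\]
is an algebraic integer. Taking the norm of the last summand, we see that $Q^{\deg\Phi_t}$ divides $\Phi_t(1)^2$, where $\Phi_t$ is the cyclotomic polynomial. Now $\Phi_t(1)=p$ if $t$ is a power of a prime $p$, and $\Phi_t(1)=1$ otherwise. So $t$ and $Q$ are powers of the same prime $p$ and $Q^{\deg\Phi_t}\leq p^2$. Only the four listed pairs remain. \qed
\end{proof}

For these pairs we use the following classical forms $p_1,p_2$, of degrees $d_1<d_2$.
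\[
\begin{array}{c|c|l|l}
(Q,t)&(d_1,d_2)&\ p_1&\ p_2\\ \hline
(2,2)&(2,4)&\ x^2+y^2&\ x^4-6x^2y^2+y^4\\
(4,2)&(2,3)&\ x^2+3y^2&\ x^3-9xy^2\\
(3,3)&(4,6)&\ x^4+8xy^3&\ x^6-20x^3y^3-8y^6\\
(2,4)&(8,12)&\ x^8+14x^4y^4+y^8\ &\ x^{12}-33x^8y^4-33x^4y^8+y^{12}
\end{array}
\]
A \emph{reflection} is a non-identity matrix of finite order that fixes a line pointwise. We need two facts about a finite subgroup of $GL_2(\mathbb{C})$ generated by reflections. First, its ring of invariants is generated by two algebraically independent forms, of degrees $e_1\leq e_2$ say, and the group contains exactly $e_1+e_2-2$ reflections \cite{st}. Second, the polynomials with $P\circ\gamma=\det(\gamma)^{-1}P$ for all $\gamma$ in the group form a free module of rank one over this ring, generated by the Jacobian of the two generators, of degree $e_1+e_2-2$ \cite{stanley}.

\begin{proposition}\label{prop:series}
In each of the four cases, the space of skew polynomials has Hilbert series $z^{d_1+d_2-2}/\bigl((1-z^{d_1})(1-z^{d_2})\bigr)$.
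\end{proposition}

\begin{proof}
The forms $p_1,p_2$ are fixed by $\sigma$, and substitution gives $p_1\circ M=p_1$ and $p_2\circ M=-p_2$. So they are fixed by $\Gamma$. They are squarefree of different degrees, so no positive powers of them are proportional, and they are algebraically independent. Thus $\Gamma$ acts faithfully on the finite field extension $\mathbb{C}(x,y)/\mathbb{C}(p_1,p_2)$ and is finite. It is generated by the reflections $\sigma$ and $\tau$. Its degrees satisfy $e_1\leq d_1$, and also $e_2\leq d_2$, since otherwise $p_1$ and $p_2$ would be polynomials in the first generator.

The reflections $\sigma$ and $\sigma^a\tau\sigma^{-a}$, $0\leq a<t$, have order $t$ and fix the $t+1$ lines spanned by $(1,0)$ and $(1,\zeta^a)$. If $Q=2$, then $t$ is even and one of them fixes $(1,-1)$; its conjugate by $M$ fixes one more line, spanned by $(0,1)$. Taking powers, $\Gamma$ has at least $(t-1)(t+1)$ reflections, and at least $(t-1)(t+2)$ if $Q=2$. In the order of the table these numbers are $4,3,8,18$, each equal to $d_1+d_2-2$. Hence $(e_1,e_2)=(d_1,d_2)$, and the second fact gives the series. \qed
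\end{proof}

Propositions~\ref{prop:skew}, \ref{prop:four} and~\ref{prop:series} give the complete answer for these coverings.

\begin{theorem}\label{thm:unif}
Let $\cP$ be a $k$-partition with $m$ blocks and let $2\leq t\leq m$. If $(q^k,t)$ is $(2,2)$, $(4,2)$, $(3,3)$ or $(2,4)$, then $\iota_q(\cP^{(t)})$ is the number of pairs of positive integers $(a_1,a_2)$ with $a_1d_1+a_2d_2=m$, where $(d_1,d_2)$ is $(2,4)$, $(2,3)$, $(4,6)$ or $(8,12)$, respectively. In all other cases $\iota_q(\cP^{(t)})=0$.
\end{theorem}

\begin{example}
Let $q=4$ and let $\cF$ consist of all the $2$-subsets of $[5]$. Then $\iota_4(\cF)=1$. A direct computation shows that $\varphi=(-1/3)^{w}$ satisfies $\widehat\varphi=32\varphi$, so every code $\cC\subset\mathbb{F}_4^5$ satisfies
\[
|\cC|\sum_{u\in\cC^\perp}\left(-\tfrac13\right)^{\wt(u)}=32\sum_{c\in\cC}\left(-\tfrac13\right)^{\wt(c)}.
\]
Here $\Delta=4$ and $q-1=3$. So a prime factor $\ell\geq\Delta$ of $q-1$ is enough for the conclusion of Theorem~\ref{thm:main}(a), while a prime factor $\ell=\Delta-1$ is not.
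\end{example}

Over $\mathbb{F}_2$ the exceptions go far beyond the symmetric coverings.

\begin{example}
Let $q=2$, let $e\geq0$ and let $n\geq8e+6$ be even. Let $\cF$ be the edge set of any graph on $[n]$ with minimum degree at least $n-1-e$. We claim that $\iota_2(\cF)\geq1$. The form
\[
P=\bigl(xy(x^2-y^2)\bigr)^{2e+1}(x^2+y^2)^{(n-8e-6)/2}
\]
has degree $n-2$ and satisfies $P\circ M=P$ for $Q=2$. Its exponents of $y$ are odd and at least $2e+1$. Choose $\varphi(S)=\alpha(|S|)$ whose form (\ref{form}), with $k=1$, is $P$. By the proof of Proposition~\ref{prop:skew}, $\varphi$ and $\widehat\varphi$ are functions of $\lceil|S|/2\rceil$, and both are constant for $1\leq|S|\leq2e+2$.

If $|S|\geq2e+2$, the subgraph induced on $S$ has minimum degree at least $|S|/2$. By Dirac's theorem \cite{dirac} it has a Hamiltonian cycle, or is a single edge, so $w(S)=\lceil|S|/2\rceil$. Smaller nonempty sets therefore have weight between $1$ and $e+1$. Hence $\varphi$ and $\widehat\varphi$ are functions of $w$, and the resulting identity is nontrivial because $P\neq0$.
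\end{example}

All the exceptions found here have $q\leq4$. Theorems~\ref{thm:main} and~\ref{thm:unif} suggest the following question, which we leave open.

\begin{question}
Is $\iota_q(\cF)=0$ for every $q\geq5$ and every covering $\cF$ that is not a $k$-partition?
\end{question}

\end{document}
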